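\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}

\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title{On the length of cycles in converting finite exhausters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Demyanov and Ryabova conjectured that repeated conversion of a finite family of polytopes ends in a cycle of length at most two. Sang proved this for affinely independent vertices, and Roshchina found a cycle of length four. We determine how cycle lengths grow with the number of vertices.

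When the dimension is unrestricted, the least number of vertices needed for a cycle of length exactly $p$ is $\log_2\log_2p+\frac12\log_2\log_2\log_2p+O(1)$. The longest cycle on $N$ vertices therefore has length $2^{\Theta(2^N/\sqrt N)}$. These orders are attained on the vertices of a simplex together with a bounded number of further points.

We also prove that deciding whether a given family satisfies the conjecture is EXPSPACE-complete when the dimension is part of the input, and that with about three times as many points each cycle length can be made stable under small perturbations.
\end{abstract}

\section*{Introduction}

Exhausters, introduced by Demyanov \cite{Dem99}, describe a nonconvex positively homogeneous function by a family of convex sets. A piecewise linear positively homogeneous function $h:\R^n\to\R$ can be written as
$$h(d)=\min_{P\in E^*}\max_{v\in P}\ip vd=\max_{P\in E_*}\min_{v\in P}\ip vd,$$
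where the upper exhauster $E^*$ and the lower exhauster $E_*$ are finite families of polytopes. Optimality conditions and calculus rules need both forms, and the Demyanov converter \cite{Dem00} passes from either one to the other.

Converting twice need not return the original family. However, conversion creates no new vertices, so its iterates eventually cycle. Demyanov and Ryabova \cite{DR} conjectured, with numerical support, that the cycle has length at most two. This would attach a stable pair of dual representations to every finite exhauster. Sang \cite{Sang} proved the conjecture for affinely independent vertices, and reformulated the general problem in terms of orderings of the vertex set. Daniilidis and Petitjean \cite{DP} proved it for vertices in convex position when the family contains enough polytopes of minimal size. Roshchina \cite{Ros} then disproved it with four polygons in the plane whose cycle has length four.

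These results do not say how far the conjecture is from the truth, whether Sang's theorem survives in a weaker form when there are few affine dependencies, or whether the families that do stabilise can be recognised efficiently. We answer these three questions. All logarithms are to base two. Our main result, Theorem~\ref{thm:main}, states that if the dimension is unrestricted, then every positive integer $p$ is a cycle length, and the least number of vertices for which it occurs is
$$\log\log p+\tfrac12\log\log\log p+O(1)\qquad(p\to\infty).$$
The families we construct span $\R^n$ and have at most $n+c$ vertices, where $c$ is an absolute constant. Thus adding a bounded number of points to a simplex takes the cycle length from two to doubly exponential. In a fixed dimension $n\ge c$, the logarithm of the longest cycle length on $N$ vertices lies between $N^{n-c}$ and $2N^n$ for large $N$. With about three times as many points, the examples in unrestricted dimension survive all small perturbations (Theorem~\ref{thm:stable}), so general position does not rescue the conjecture. Finally, when the dimension is part of the input, recognising the families that satisfy the conjecture is EXPSPACE-complete (Theorem~\ref{thm:expspace}).

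We first derive the upper bounds from Sang's reduction and from Alekseev's count of union-closed families. We then show that a bounded set of points can act as a circuit whose wires carry entire collections of faces of a simplex. Next we program one such circuit to use the faces of middle dimension as the cells of a tape. The last section contains the main theorems. All our unperturbed examples are exhausters of the zero function, so the long cycles come from the representation alone.

\section*{Preliminaries}

A \emph{family} is a nonempty finite set of nonempty polytopes in $\R^n$. Its \emph{vertices} are the vertices of its members. A \emph{direction} is a nonzero vector $d$. We call $\ip vd$ the \emph{height} of the point $v$ in direction $d$, and call $v$ \emph{positive} if its height is positive.

\begin{definition}
For a polytope $P$, a family $\Omega$ and a direction $d$, put
$$P_d=\Argmax_{v\in P}\ip vd,\qquad \Omega(d)=\Conv\bigcup_{P\in\Omega}P_d,\qquad F(\Omega)=\{\Omega(d)\mid d\ne0\}.$$
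Let $\Omega_0=\Omega$ and $\Omega_{t+1}=F(\Omega_t)$. The \emph{cycle length} $L(\Omega)$ is the least $p\geq1$ such that $\Omega_{t+p}=\Omega_t$ for all large $t$.
\end{definition}

\begin{definition}
Let $\lambda(N,n)$ be the largest cycle length of a family in $\R^n$ with at most $N$ vertices, and let $\lambda(N)=\max_n\lambda(N,n)$. Let $\nu(p)$ be the least number of vertices of a family, in any dimension, with cycle length $p$.
\end{definition}

Fix a finite set $V$ containing the vertices of all families under discussion. A direction is \emph{generic} if the points of $V$ have distinct heights. Put $F'(\Omega)=\{\Omega(d)\mid d\text{ generic}\}$. The following reduction is due to Sang \cite{Sang}. We include a short proof.

\begin{lemma}\label{lem:sang}
\begin{itemize}
\item[(1)] Adding to $\Omega$ the convex hull of a union of its members changes none of the polytopes $\Omega(d)$.
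\item[(2)] For every direction $d$ there are generic directions $d_1,\dots,d_s$, depending only on $V$ and $d$, such that $\Omega(d)=\Conv\bigcup_i\Omega(d_i)$.
\item[(3)] $F'(\Omega)(d)=F(\Omega)(d)$ for every direction $d$.
\end{itemize}
\end{lemma}
\begin{proof}
The supporting face of $\Conv\bigcup_iP_i$ is the convex hull of some of the faces $(P_i)_d$. This gives (1).

For (2), take a neighbourhood of $d$ in which all strict inequalities between heights of points of $V$ persist. Choose one $d_i$ for each ordering of $V$ induced by a generic direction in this neighbourhood. Each $P_{d_i}$ is a vertex of $P_d$. Every vertex of $P_d$ arises in this way: add to $d$ a small multiple of a vector exposing that vertex, and perturb the result to be generic.

By (2), each member of $F(\Omega)$ is the hull of a union of members of $F'(\Omega)$. So (3) follows from (1).
\end{proof}

\section*{Upper bounds}

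We use Alekseev's theorem \cite{Alek} (see also \cite{Pip}): the logarithm of the number of union-closed collections of subsets of an $N$-element set is $(1+o(1))\binom N{\lfloor N/2\rfloor}$. It is usually stated for intersections, which is equivalent by taking complements.

\begin{proposition}\label{prop:upper}
We have $\log\lambda(N)\le(1+o(1))\binom N{\lfloor N/2\rfloor}$, and $\log\lambda(N,n)\le2N^n$ for $N\ge2$.
\end{proposition}
\begin{proof}
Let $|V|=N$. It suffices to bound the number of families $F(\Omega)$, where $\Omega$ has its vertices in $V$. By Lemma~\ref{lem:sang}(1), $F(\Omega)$ is determined by the closure under unions of the vertex sets of the members of $\Omega$. This gives the first bound.

For $v\in V$, the $N-1$ hyperplanes $(v-w)^\perp$, $w\in V\setminus\{v\}$, cut $\R^n$ into at most $2\sum_{j<n}\binom{N-2}{j}\le2N^{n-1}$ open cones, by Schl\"afli's formula (see \cite{Cover}). Whether $v$ is the highest point of some member of $\Omega$ is the same for all directions in one cone. These at most $2N^n$ bits determine $\Omega(d)$ for generic $d$, and hence determine $F(\Omega)$ by Lemma~\ref{lem:sang}(2).
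\end{proof}

\section*{Simulating circuits by conversion}

Fix integers $3\le r\le q$ and a set $A=\{a_1,\dots,a_q\}\subset\R^r$. If $r=q$, let $A$ be the standard basis. If $r<q$, let $a_i=(1,i,\dots,i^{r-1})$; this case is needed only for the result in fixed dimension.

A \emph{cut} is a set of the form $\{a\in A\mid\ip ay<\theta\}$. Let $\HH$ be the set of cuts, ordered by inclusion. Some linear functional equals $1$ on $A$, so for each cut $S$ we can fix $y_S\in\R^r$ with
$$\ip a{y_S}<0\quad(a\in S),\qquad \ip a{y_S}>2\quad(a\in A\setminus S).$$
In particular, complements of cuts are cuts. If $r=q$, every subset of $A$ is a cut. In general, every subset whose indicator sequence changes value at most $r-1$ times is a cut, as one sees from a polynomial with a root at each change. So $\HH$ always contains $\emptyset$, $A$, the singletons and the pairs $\{a_i,a_{i+1}\}$.

For $X\subseteq\HH$, let $\up X$ be the set of cuts containing a member of $X$, and $\dn X$ the set of cuts contained in a member of $X$. We call $X$ an \emph{up-set} if $X=\up X$. For up-sets $X,Y$ define
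$$g(X,Y)=\up\{A\setminus S\mid S\in X\setminus Y\}.$$

\begin{definition}
A \emph{circuit} is a directed graph without loops on \emph{stations} $1,\dots,m$, with the following data. Each station $j$ has a distinguished in-neighbour $\mu(j)$, its \emph{main input}. Its other in-neighbours form the set $I(j)$ of its \emph{inhibitors}. Each station has a \emph{rank vector} $\rho_j\in\{-1,1,2,3,4\}^m$, and $\rho_{\mu(j)}=\rho_j$. We require:
\begin{itemize}
\item[(C1)] For any $i,k$ there is at most one $j$ with $i\to j\to k$.
\item[(C2)] If $j\to k$, then $\rho_j(k)>0$.
\item[(C3)] If $i\in I(j)$, then $\rho_i(j)>\rho_j(j)$, and $\rho_i(k)>\rho_j(k)$ whenever $j\to k$.
\item[(C4)] If $i\in I(j)$ and $j\to k\to l$, then $\rho_i(l)=-1$.
\end{itemize}
A \emph{state} is a tuple $f=(f_1,\dots,f_m)$ of up-sets. Its \emph{successor} $f'$ is given by
$$f'_j=g\Big(f_{\mu(j)},\ \bigcup_{i\in I(j)}f_i\Big).$$
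A \emph{run} is a sequence of states $f(0),f(1),\dots$ with $f(t+1)=f(t)'$.
\end{definition}

\begin{example}\label{ex:star}
Since $g(\HH,\emptyset)=\HH$, two stations without inhibitors that are each other's main input can hold $\HH$ forever. If the main input of a station holds $\HH$ and its only inhibitor holds $Y$, then its next value is
$$Y^*:=g(\HH,Y)=\{A\setminus S\mid S\in\HH\setminus Y\}.$$
Clearly $Y^{**}=Y$ and $(X\cup Y)^*=X^*\cap Y^*$. For $r=q$ this is the blocker duality of Edmonds and Fulkerson \cite{EF}. An inhibitor therefore transmits a whole up-set without loss.
\end{example}

\subsection*{Geometric realisation}

Fix a circuit, and put
$$M=100m,\qquad\eta=\frac1{100M},\qquad\varepsilon=\frac{\eta}{100Mm}.$$
Let $e_1,\dots,e_m$ be the standard basis of $\R^m$ and $\one=(1,\dots,1)$. Define points $u_l,w_l,v_l\in\R^m$ by
$$u_l=\one-\tfrac12e_l,\qquad
w_l(j)=\begin{cases}M&\text{if }j=l,\\-\eta&\text{if }j\to l,\\1/2&\text{otherwise,}\end{cases}
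\qquad v_l=\one+\varepsilon\rho_l,$$
and put
$$B=\{0,\one,u_1,\dots,u_m,w_1,\dots,w_m\},\qquad B_j=B\setminus\{w_l\mid j\to l\}.$$
We regard $\R^m$ and $\R^r$ as the two factors of $\R^{m+r}$, and take $V=B\cup A\cup\{v_1,\dots,v_m\}$. No $v_l$ belongs to $B\cup A$.

A point is \emph{visible from $i$} in direction $d$ if it is at least as high as every point of $B_i$. The next lemma will force the points $v_l$ to travel along the arcs of the circuit.

\begin{lemma}\label{lem:geom}
Let $d=(x,y)\in\R^m\times\R^r$ with $x\ne0$, and let $s,i$ be stations. In direction $d$ the following hold.
\begin{itemize}
\item[(1)] Some point of $B$ is strictly higher than $v_s$. If $\rho_s(l)=-1$ whenever $i\to l$, then some point of $B_i$ is strictly higher than $v_s$.
\item[(2)] If $v_s$ is visible from $i$, then either all points of $B\setminus\{0\}$ are positive, or there is a station $j$ with $i\to j$ such that:
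\begin{itemize}
\item[(a)] all points of $B_j\setminus\{0\}$ are positive;
\item[(b)] $v_l$ is strictly higher than $v_{l'}$ whenever $\rho_l(j)>\rho_{l'}(j)$;
\item[(c)] $v_s$ is strictly higher than every point of $B_{i'}\setminus B_i$ whenever $i'\to j$.
\end{itemize}
\end{itemize}
\end{lemma}
\emph{Note}: By separation, (1) gives $v_s\in\Conv B$, and $v_s\in\Conv B_i$ under the extra hypothesis.

\begin{proof}
Scale $d$ so that $\|x\|_1=1$, and put $\sigma=\sum_lx_l$. The height of $v_s$ is $\sigma+\varepsilon\ip{\rho_s}x$, and $|\ip{\rho_s}x|\le4$. Let $J$ be a set of stations, and suppose that $v_s$ is at least as high as every point of $B\setminus\{w_l\mid l\in J\}$. Comparison with $\one$ and $u_l$ gives
\begin{equation}\label{eq:basic}
\ip{\rho_s}x\ge0,\qquad x_l\ge-8\varepsilon\quad\text{for all }l.
\end{equation}
Hence $\sigma\ge1-16m\varepsilon>0.99$, so $\one$ and all $u_l$ are positive. Write $x_l^+=\max(x_l,0)$. Since $8Mm\varepsilon\le\eta$, for every $l$ we have
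\begin{equation}\label{eq:w}
\ip{w_l}x\ge Mx_l^++\frac12\sum_{j\ne l,\ j\not\to l}x_j^+-2\eta.
\end{equation}
For $l\notin J$ the left side is at most $1+4\varepsilon$, so $x_l\le2/M$. Thus every coordinate that is negative or lies outside $J$ has absolute value at most $2/M$. Together these coordinates contribute at most $0.02$ to $\|x\|_1$.

This is impossible if $J=\emptyset$. If $\rho_s=-1$ on $J$, it gives $\ip{\rho_s}x\le-0.98+0.08<0$, contrary to \eqref{eq:basic}. This proves (1).

For (2), take $J=\{l\mid i\to l\}$. If the first alternative fails, then $\ip{w_k}x\le0$ for some $k$. By \eqref{eq:w},
\begin{equation}\label{eq:small}
x_l\le4\eta\le2/M\qquad\text{whenever }l\not\to k.
\end{equation}
So $|x_l|\le2/M$ unless $i\to l\to k$. By (C1) and $\|x\|_1=1$, there is exactly one $j$ with $i\to j\to k$. Moreover $x_j\ge0.98$ and $\|x-e_j\|_1\le0.04$.

If $j\not\to l$, then \eqref{eq:w} gives $\ip{w_l}x\ge0.49-2\eta>0$, which proves (a). Each $\ip{\rho_l}x$ is within $0.16$ of the integer $\rho_l(j)$, which proves (b). For (c), a point of $B_{i'}\setminus B_i$ is some $w_l$ with $i\to l$ and $i'\not\to l$. Then $l\ne j$, so $l\not\to k$ by (C1). Now \eqref{eq:small} gives
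$$\ip{w_l}x\le4M\eta+\tfrac12=0.54<\sigma\le\ip{v_s}x.\qedhere$$
\end{proof}

For a generic direction $d$, put
$$K(d)=\Conv\big(\{0\}\cup\{w\in B\cup A\mid\ip wd>0\}\big).$$
These polytopes persist under conversion. The proof tilts an exposing direction, in the spirit of the reordering lemmas of \cite{DP}.

\begin{lemma}\label{lem:persist}
Let $\Omega=\{P(d)\mid d\text{ generic}\}$ be a family with vertices in $V$, where $K(d)\subseteq P(d)\subseteq\{v\mid\ip vd\ge0\}$. Then $K(d)\subseteq\Omega(d)$ for every generic $d$.
\end{lemma}
\begin{proof}
The highest point of $P(-d)$ in direction $d$ is $0$, so $0\in\Omega(d)$. Suppose the claim fails. Then $\Conv(K(d)\cup\Omega(d))$ has a vertex $w\notin\Omega(d)$. Necessarily $w\in B\cup A$ and $\ip wd>0$. Let $\xi$ expose this vertex, so that $\ip w\xi>\ip v\xi$ for all $v\in\Omega(d)$. In particular $\ip w\xi>0$. Put
$$d_0=\xi-\frac{\ip w\xi}{\ip wd}\,d.$$
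Then $\ip w{d_0}=0$, and $\ip v{d_0}<0$ for every $v\in V\cap\Omega(d)$ with $\ip vd\ge\ip wd$. Choose a generic $d'$ near $d_0$ that keeps these finitely many strict inequalities and has $\ip w{d'}>0$.

Now $w\in P(d')$. Hence the highest point $v$ of $P(d')$ in direction $d$ lies in $V\cap\Omega(d)$ and satisfies $\ip vd\ge\ip wd$. So $\ip v{d'}<0$, which contradicts $v\in P(d')$.
\end{proof}

\begin{definition}
For a state $f$, the family $\Gamma(f)$ consists of $\{0\}$, the segments $[0,w]$ with $w\in B\cup A$, and the polytopes
$$\Conv(B_j\cup\{v_j\}\cup S),\qquad 1\le j\le m,\quad S\text{ a minimal member of }f_j.$$
\end{definition}

The vertices of $\Gamma(f)$ include $B\cup A$, so they affinely span $\R^{m+r}$. There are at most $q+3m+2$ of them.

For generic $d$, let $S_j(d)$ be the cut formed by the points of $A$ lower than $v_j$. Call $j$ \emph{active for $(f,d)$} if $v_j$ is visible from $j$ and $S_j(d)\in f_j$. Every member of $\Gamma(f)$ contains $0$, and $f_j$ is an up-set. Therefore
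\begin{equation}\label{eq:gamma}
\Gamma(f)(d)=\Conv\big(K(d)\cup\{v_j\mid j\text{ active for }(f,d)\}\big)\subseteq\{v\mid\ip vd\ge0\}.
\end{equation}

Consider the direction $(e_j,y_S)$. The positive points of $B\cup A$ are those of $(B_j\setminus\{0\})\cup(A\setminus S)$, and its other nonzero points have negative height. If $i\to j$, then the height of $v_i$ lies in $[1+\varepsilon,2)$ by (C2), while the points of $B_i$ have height at most $1$. If $i\not\to j$, then $B_i$ contains $w_j$, which has height $M$. Fix a generic direction $d_{j,S}$ close enough to $(e_j,y_S)$. Then \eqref{eq:gamma} gives, for every state $f$,
\begin{equation}\label{eq:test}
\Gamma(f)(d_{j,S})=\Conv\big(B_j\cup(A\setminus S)\cup\{v_i\mid i\to j,\ S\in f_i\}\big).
\end{equation}

\begin{lemma}\label{lem:read}
Suppose that $I(j)=\{i\}$ and that $j\to k$ for some $k$. Then $S\in f_i$ if and only if $v_i\in\Gamma(f)(d_{j,S})$.
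\end{lemma}
\begin{proof}
By (C2) and (C3), in direction $(e_k,0)$ the point $v_i$ is strictly higher than $v_{\mu(j)}=v_j$ and than every point of $B_j\cup A$. Now apply \eqref{eq:test}.
\end{proof}

\begin{theorem}\label{thm:sim}
Let $f(0),f(1),\dots$ be a run, and let $\Omega_0=\Gamma(f(0))$. Then $\Omega_t(d)=\Gamma(f(t))(d)$ for every $t\ge0$ and every direction $d$. In particular, $\Omega_{t+1}=F(\Gamma(f(t)))$.
\end{theorem}
\begin{proof}
Let $f$ be a state and put $\Omega=F'(\Gamma(f))$. By induction on $t$ and Lemma~\ref{lem:sang}, it is enough to prove $\Omega(d)=\Gamma(f')(d)$ for generic $d$. A generic direction separates $0$ from $\one$, so Lemma~\ref{lem:geom} applies to it.

\medskip
We first show $\Gamma(f')(d)\subseteq\Omega(d)$. By \eqref{eq:gamma} and Lemma~\ref{lem:persist}, $K(d)\subseteq\Omega(d)$. Let $j$ be active for $(f',d)$. By the definition of $f'_j$, there is a cut $S\in f_{\mu(j)}$ that belongs to no $f_i$ with $i\in I(j)$ and satisfies $A\setminus S\subseteq S_j(d)$. By \eqref{eq:test}, the polytope $\Conv(B_j\cup(A\setminus S)\cup\{v_j\})$ belongs to $\Omega$. Its highest point in direction $d$ is $v_j$, so $v_j\in\Omega(d)$.

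\medskip
For the other inclusion, let $d'$ be generic and let $v$ be the highest point of $P=\Gamma(f)(d')$ in direction $d$. We must show $v\in\Gamma(f')(d)$, so we may assume $v\notin K(d)$. Since $0\in P$, we have $\ip vd\ge0$, and it follows that $v\notin B\cup A$. As $v$ is a vertex of $P$, formula \eqref{eq:gamma} shows that $v\notin K(d')$ and that $v=v_i$ for some $i$ active for $(f,d')$. Since $v\in\Conv B$, neither $K(d')$ nor $K(d)$ contains $B$.

Apply Lemma~\ref{lem:geom}(2) in direction $d'$. It gives a station $j$ with $i\to j$ for which (a)--(c) hold. In particular $B_j\subseteq K(d')\subseteq P$, so $v$ is visible from $j$ in direction $d$. Apply Lemma~\ref{lem:geom}(2) again, now in direction $d$. It gives a station $k$ with $j\to k$ such that $B_k\subseteq K(d)$ and (b) holds for $d$ and $k$.

If $i\in I(j)$, then (C4) and Lemma~\ref{lem:geom}(1) give $v\in\Conv B_k\subseteq K(d)$, which we have excluded. Hence $i=\mu(j)$ and $v=v_j$.

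Put $S=S_i(d')$, so that $S\in f_{\mu(j)}$. Suppose that $S\in f_{i'}$ for some $i'\in I(j)$. By (C3) and the two instances of (b), the point $v_{i'}$ is strictly higher than $v$ in both directions $d'$ and $d$. In direction $d'$, the point $v$ is visible from $i$, and hence from $i'$ by (c). So $v_{i'}$ is visible from $i'$, and $S_{i'}(d')\supseteq S$ belongs to $f_{i'}$. Thus $i'$ is active for $(f,d')$ and $v_{i'}\in P$. This contradicts the choice of $v$.

We conclude that $A\setminus S\in f'_j$. In direction $d'$ the points of $A\setminus S$ are higher than $v$, so they are positive and lie in $P$. They are therefore lower than $v$ in direction $d$. Hence $S_j(d)\supseteq A\setminus S$ belongs to $f'_j$. So $j$ is active for $(f',d)$, and $v\in\Gamma(f')(d)$.
\end{proof}

\section*{Programming the circuits}

We can now forget the geometry and work with subsets of $\HH$. An \emph{expression} is built from variables by Boolean operations in $\HH$ and the operations $\up,\dn$. A \emph{term} is built from variables ranging over up-sets by the operations
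$$X\cup Y,\qquad X\cap Y,\qquad\up(X\setminus Y),\qquad\HH\setminus\dn(X\setminus Y).$$
These are the standard operations of the bi-Heyting algebra of up-sets \cite{Rau}. A \emph{term map} sends $s$-tuples of up-sets to $s$-tuples of up-sets and has terms as its coordinates. The same term map makes sense for every $q$ and $r$.

\begin{lemma}\label{lem:terms}
If $E$ is an expression in variables ranging over up-sets, then $\up E$ and $\HH\setminus\dn E$ are equal to terms.
\end{lemma}
\begin{proof}
Terms are closed under union and intersection, and they include $\emptyset=\up(X\setminus X)$ and $\HH=\HH\setminus\dn(X\setminus X)$. So a Boolean combination $E$ of terms can be written as $\bigcup_i(X_i\setminus Y_i)$ with terms $X_i,Y_i$. Then
$$\up E=\bigcup_i\up(X_i\setminus Y_i),\qquad\HH\setminus\dn E=\bigcap_i\big(\HH\setminus\dn(X_i\setminus Y_i)\big)$$
are terms. By induction, every expression is a Boolean combination of terms.
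\end{proof}

\begin{proposition}\label{prop:compile}
For every term map $\Phi$ there are a circuit and an integer $\kappa\ge6$, both independent of $q$ and $r$, with the following property. Let $z(t)$, $t>-\kappa$, be tuples of up-sets satisfying
$$z(t+\kappa)=\Phi(z(t)).$$
Then there is a state $f$ such that $L(\Gamma(f))$ is the least eventual period of the sequence $z(t)$. Each $f_j$ is a coordinate of $z(0)$, or $\HH$, or a fixed combination by $g$, $\cup$ and $*$ of coordinates of $z(-1),\dots,z(1-\kappa)$.
\end{proposition}
\begin{proof}
We may assume that every variable $X_i$ occurs in $\Phi$, by replacing $\Phi_i$ with $\Phi_i\cup\up(X_i\setminus X_i)$. The definition of $g$ and Example~\ref{ex:star} give
\begin{align*}
X\cup Y&=((X\cup Y)^*)^*,&\up(X\setminus Y)&=g(Y^*,X^*),\\
X\cap Y&=(X^*\cup Y^*)^*,&\HH\setminus\dn(X\setminus Y)&=g(X^{**},Y)^*.
\end{align*}
So each $\Phi_i$ is computed by a tree with two kinds of nodes. A node of the first kind computes $X^*$ or $(X\cup Y)^*$. A node of the second kind computes $g(X,Y)$, where $X$ is the output of a node of the first kind. Each occurrence of a variable is at even distance from the root. Replace each occurrence $X_i$ by $X_i^{**}$, at least once, until all these distances equal a common number $\kappa\ge6$.

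The nodes of the trees become stations, and every occurrence of $X_i$ is identified with the root of the $i$th tree. For each node of the first kind add two \emph{sources}. They have no inhibitors and are each other's main input. One of them is the main input of the node, whose arguments are its inhibitors. A node of the second kind has its first argument as main input and its second argument as inhibitor.

Only roots and sources can have more than one out-neighbour. Distinct paths of length two from a root run through distinct inserted double stars, so they have distinct ends. From a source, the path through the other source returns to its start, whereas paths through the node do not end at a source. This proves (C1).

Put a node at distance $\ell$ from its root in \emph{layer} $-\ell\bmod\kappa$. Every arc leaving a node ends at a node in the next layer. The main inputs link the stations into groups, each consisting of two sources, a node of the first kind, and possibly a subsequent node of the second kind. Only the last node of a group can be an inhibitor. If it lies in layer $b$, give all stations of the group the following rank vector:
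\begin{itemize}
\item the values $1,2,3,4$ on the layers $b-1,b,b+1,b+2$ respectively;
\item the value $1$ on the two sources of the group;
\item the value $-1$ everywhere else.
\end{itemize}
Then (C2) holds. Let $i\in I(j)$. We have $\rho_i(j)=3$ and $\rho_j(j)\in\{1,2\}$. If $j\to k$, then $\rho_i(k)=4$ and $\rho_j(k)\in\{2,3\}$. If also $k\to l$, then $\rho_i(l)=-1$, because $\kappa\ge6$. This proves (C3) and (C4).

For $t\ge0$ define a state $f(t)$ as follows. The sources hold $\HH$ and the roots hold $z(t)$. A node at distance $\ell\ge1$ from its root holds the value of its subtree at $z(t-\kappa+\ell)$. The recurrence for $z$ shows that this is a run. Put $f=f(0)$ and $\Omega_0=\Gamma(f)$.

By Theorem~\ref{thm:sim}, $\Omega_{t+1}$ is a fixed function of $z(t),\dots,z(t-\kappa+1)$. Conversely, each root is the only inhibitor of the first node of an inserted double star. So Theorem~\ref{thm:sim} and Lemma~\ref{lem:read} show that $z(t)$ is a fixed function of $\Omega_t$. The two sequences therefore have the same eventual periods.
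\end{proof}

A \emph{program} has finitely many registers, which hold subsets of $\HH$, and finitely many lines. A line may assign the value of an expression to a register and pass to a specified line. It may instead choose the next line according to whether an expression is empty, or it may stop. We only use executions in which all registers hold antichains. A pair of up-sets $(Y,Z)$ \emph{represents} the set $Y\setminus Z$.

\begin{lemma}\label{lem:program}
Every program is simulated step by step by a term map $\Phi$, independent of $q$ and $r$, acting on pairs that represent its registers and its current line. The tuple $z^\circ$ in which all pairs are $(\emptyset,\HH)$ is fixed by $\Phi$. The simulating orbit reaches $z^\circ$ if and only if the execution stops.
\end{lemma}
\begin{proof}
For each line $\ell$ add a register $G_\ell$, which holds $\{\emptyset\}$ when $\ell$ is the current line and is empty otherwise. Let stopping empty all registers, including these. Since $\HH$ has a least element, $\up\dn X$ equals $\HH$ if $X$ is nonempty, and is empty otherwise. So the content of register $i$ after the execution of line $\ell$ is given by an expression $E_{\ell,i}$. One step of the program replaces the content of each register $i$ by
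$$\Psi_i=\bigcup_\ell\big(\up\dn G_\ell\cap E_{\ell,i}\big).$$
Substitute $Y_j\setminus Z_j$ for register $j$, and let $\Phi$ replace $(Y_i,Z_i)$ by $(\up\Psi_i,\HH\setminus\dn\Psi_i)$. This is a term map by Lemma~\ref{lem:terms}. The new pair represents $\up\Psi_i\cap\dn\Psi_i$, which equals $\Psi_i$ when $\Psi_i$ is an antichain.

At $z^\circ$, and at a stopping line, all $\Psi_i$ are empty, so the next tuple is $z^\circ$. Until the execution stops, some $G_\ell$ is nonempty.
\end{proof}

Order the cuts lexicographically: $S$ precedes $S'$ if the first $a_i$ on which they differ belongs to $S$.

\begin{lemma}\label{lem:tape}
Consider a deterministic Turing machine working on one finite tape whose ends it can detect. There is a program, independent of $q$ and $r$, that simulates the machine using any nonempty antichain $T\subseteq\HH$, supplied in a register and ordered lexicographically, as its set of tape cells.
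\end{lemma}
\begin{proof}
We use five constant registers, holding $\{\{a_1\}\}$ and, for $b=0,1$,
$$C_b=\{\{a_i\}\mid i\equiv b\bmod2\},\qquad D_b=\{\{a_i,a_{i+1}\}\mid i\equiv b\bmod2,\ i<q\}.$$
The expression
$$\operatorname{next}(Z)=\bigcup_{b=0,1}\Big(C_{1-b}\cap\dn\big(D_b\cap\up(Z\cap C_b)\big)\Big)$$
sends $\{\{a_i\}\}$ to $\{\{a_{i+1}\}\}$ for $i<q$, and sends $\{\{a_q\}\}$ to the empty set.

Given a nonempty $X\subseteq T$, set $Y:=X$ and $Z:=\{\{a_1\}\}$, and repeat the following while $Z$ is nonempty:
$$\text{if }Y\cap\up Z\ne\emptyset\text{ then }Y:=Y\cap\up Z;\qquad Z:=\operatorname{next}(Z).$$
At the end, $Y$ consists of the first member of $X$. Replacing $\up Z$ by its complement gives the last member instead.

Keep one register for the cell under the head, one for the cells before the head, and one for the cells carrying each nonblank symbol. Store the state of the machine in the line number. Reading, writing and detecting the ends are Boolean operations and emptiness tests. To move right, find the first cell after the head; to move left, find the last cell before it. Then update the two position registers. All registers hold antichains throughout.
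\end{proof}

\section*{Cycle lengths and complexity}

\begin{proposition}\label{prop:lower}
There is one circuit, with $m$ stations, such that the following holds. For all $3\le r\le q$, every nonempty antichain $T\subseteq\HH$ and every integer $1\le p\le2^{|T|}$, some state $f$ satisfies $L(\Gamma(f))=p$.
\end{proposition}
\begin{proof}
Apply Lemmas~\ref{lem:tape} and \ref{lem:program} to a machine that counts in binary through all words on its tape. We obtain a fixed term map $\Phi_0$ with an orbit $\zeta_0,\zeta_1,\dots$ containing at least $2^{|T|}$ distinct tuples. As the orbit is deterministic, its first $2^{|T|}$ members are distinct.

Introduce further tuples of variables $\alpha,\omega$ and one more variable $\theta$, and define
$$\Phi(\zeta,\alpha,\omega,\theta)=\begin{cases}(\alpha,\alpha,\omega,\theta)&\text{if }\zeta=\omega,\\(\Phi_0(\zeta),\alpha,\omega,\theta)&\text{otherwise.}\end{cases}$$
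The case distinction is made by applying $\up\dn$ to the union of the coordinatewise symmetric differences of $\zeta$ and $\omega$. So each coordinate of $\Phi$ is an expression $E$ with $E=\up E$, and $\Phi$ is a term map by Lemma~\ref{lem:terms}. Take the circuit and the integer $\kappa$ given by Proposition~\ref{prop:compile}. They do not depend on $q,r,T$ or $p$.

Put $\gamma=\gcd(p,\kappa)$, $\alpha=\zeta_0$ and $\omega=\zeta_{p/\gamma-1}$. Every integer $t$ is congruent modulo $p$ to $i+j\kappa$ for exactly one pair with $0\le i<\gamma$ and $0\le j<p/\gamma$. Set
$$z(t)=(\zeta_j,\alpha,\omega,\theta_i),\qquad\text{where }\theta_0=\HH\text{ and }\theta_i=\emptyset\text{ for }i>0.$$
Then $z(t+\kappa)=\Phi(z(t))$. The sequence has period $p$, and $z(t)=z(0)$ only when $p$ divides $t$. Its least eventual period is therefore $p$, and Proposition~\ref{prop:compile} gives the required state.
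\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following hold.
\begin{itemize}
\item[(1)] For every positive integer $p$ there are a dimension $n$ and a family in $\R^n$ with cycle length $p$, whose vertices affinely span $\R^n$ and number at most $\min\{n,\nu(p)\}+c$.
\item[(2)] As $p\to\infty$ and $N\to\infty$,
$$\nu(p)=\log\log p+\tfrac12\log\log\log p+O(1),\qquad\log\lambda(N)=\Theta\big(2^N/\sqrt N\big).$$
\item[(3)] For every fixed $n\ge c$ and all sufficiently large $N$,
$$N^{n-c}\le\log\lambda(N,n)\le2N^n.$$
\end{itemize}
\end{theorem}
\begin{proof}
Let $m$ be as in Proposition~\ref{prop:lower} and put $c_0=3m+2$. Write $\beta(q)=\binom q{\lfloor q/2\rfloor}$, so that $\beta(q)=\Theta(2^q/\sqrt q)$. Let $q(p)$ be the least $q\ge3$ with $\beta(q)\ge\log p$. Then
$$q(p)=\log\log p+\tfrac12\log\log\log p+O(1).$$

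Apply Proposition~\ref{prop:lower} with $r=q=q(p)$, taking for $T$ all subsets of $A$ of size $\lfloor q/2\rfloor$. We obtain a family with cycle length $p$ and at most $q(p)+c_0$ vertices, which affinely span $\R^{q(p)+m}$. Hence $\nu(p)\le q(p)+c_0$, and $\log\lambda(N)\ge\beta(N-c_0)$ for $N\ge c_0+3$.

In the other direction, Proposition~\ref{prop:upper} gives $\log\lambda(N)=O(\beta(N))$, and so $\log p=O(\beta(\nu(p)))$. Since $\beta(q+2)\ge2\beta(q)$, it follows that $q(p)\le\nu(p)+O(1)$. This proves (1) and (2).

For (3), let $n\ge m+3$, and put $r=n-m$ and $q=N-c_0$. There are at least $\binom{q-1}{r-1}$ cuts. So the cuts of some one cardinality form an antichain $T$ with
$$|T|\ge\frac1{q+1}\binom{q-1}{r-1}\ge N^{n-m-3}$$
for large $N$. Proposition~\ref{prop:lower} gives the lower bound, and Proposition~\ref{prop:upper} gives the upper bound.
\end{proof}

The points used so far are in special position. A few more points for each dimension remove the need for this.

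\begin{theorem}\label{thm:stable}
For every positive integer $p$ there are a set $V$ of at most $3\nu(p)+O(1)$ points affinely spanning some $\R^n$, and a collection of subsets of $V$, with the following property. If the points of $V$ are moved independently by sufficiently small amounts, then the convex hulls of the corresponding subsets form a family with cycle length $p$.
\end{theorem}
\begin{proof}
Use the construction above with $r=q=q(p)$. Choose $\delta>0$ with $\delta\|y_S\|_\infty<\varepsilon$ for all $S$. Add the $2q$ points $(\one,\pm\delta a_i)$ to $V$, to $B$ and to every $B_j$.

Lemma~\ref{lem:geom} now holds for every direction $d=(x,y)$. If $x=0$, one of the new points is strictly higher than $v_s$, so (1) holds and (2) is vacuous. If $\|x\|_1=1$ and $v_s$ is visible from some station, then $\delta\|y\|_\infty\le4\varepsilon$. The new points then have height at least $\sigma-4\varepsilon>0$, and the rest of the proof is unchanged. In the directions $(e_j,y_S)$ and $(e_k,0)$ the new points have heights in $(1-\varepsilon,1+\varepsilon)$. So \eqref{eq:test} and Lemma~\ref{lem:read} also remain valid.

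Now move the points. Conversion commutes with translations, so we may keep $0$ fixed. If the displacements are small enough, then for each direction $\tilde d$ there is a direction $d$ with this property: every strict inequality between heights of the original points in direction $d$ also holds for the moved points in direction $\tilde d$. Otherwise we could take displacements tending to zero and offending unit directions converging to some $d$, and this $d$ would eventually have the property.

The hypotheses on heights in Lemma~\ref{lem:geom} are weak inequalities, so they pass from $\tilde d$ to $d$. Its conclusions are strict inequalities, so they pass back from $d$ to $\tilde d$. Hence the lemma holds for the moved points in every direction, and its note follows by separation in $\R^{m+q}$.

Lemma~\ref{lem:persist} does not depend on the positions of the points. Formula \eqref{eq:gamma} still holds, because $\HH$ contains all subsets of $A$. Formula \eqref{eq:test} and Lemma~\ref{lem:read} rest on finitely many strict inequalities, which persist. The proofs of Theorem~\ref{thm:sim} and Propositions~\ref{prop:compile} and \ref{prop:lower} use no other geometric facts. So the moved family has cycle length $p$. It uses at most $3q(p)+c_0\le3\nu(p)+O(1)$ points.
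\end{proof}

Recall that EXPSPACE is the class of problems decidable in space $2^{\ell^{O(1)}}$ on inputs of length $\ell$. Completeness refers to polynomial-time many-one reductions.

\begin{theorem}\label{thm:expspace}
Given a dimension $n$ and a family $\Omega$ in $\R^n$, with each member presented as the convex hull of a list of rational points, deciding whether $L(\Omega)\le2$ is EXPSPACE-complete. For some absolute constant $c'$, this remains true for families with at most $n+c'$ vertices that affinely span $\R^n$.
\end{theorem}
\begin{proof}
If $N$ points are listed, each $\Omega_t$ can be stored as at most $2^N$ vertex sets. To compute $\Omega_{t+1}$, run through the orderings of the points, with ties allowed, and use linear programming to test which are induced by directions and to find the vertices of the resulting polytopes. The family $\Omega_t$ lies on the cycle for $t=2^{2^N}$, and we can count to this value in exponential space. It remains to compare $\Omega_t$ with $\Omega_{t+2}$. So the problem is in EXPSPACE.

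For hardness, fix an EXPSPACE-complete language. By padding, we may assume that a fixed one-tape machine decides it using at most $2^\ell$ cells on inputs of length $\ell\ge2$. Put $r=q=2\ell$. Let $D_1$ be as in the proof of Lemma~\ref{lem:tape}, and supply $\overline D_1=\{A\setminus S\mid S\in D_1\}$ in one more register. Then
$$T=\HH\setminus(\up D_1\cup\dn\overline D_1)$$
consists of the $2^\ell$ sets containing exactly one point of each pair $\{a_{2i-1},a_{2i}\}$, and is an antichain. Our program first computes $T$ by this assignment. It then simulates the machine, stopping if the machine accepts and looping forever if it rejects. Lemma~\ref{lem:program} and Proposition~\ref{prop:compile} give a fixed term map $\Phi$, circuit and integer $\kappa$.

The input occupies the first $\ell$ cells. So each register initially holds an antichain $X$ with $O(\ell)$ members, which can be listed in polynomial time. Represent it by the pair of up-sets $(\up X,\up X\setminus X)$. Their minimal members are among the sets $S$ and $S\cup\{a\}$ with $S\in X$ and $a\in A$, so they too can be listed in polynomial time.

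Let $z(0)$ be this tuple, put $z(t)=z^\circ$ for $-\kappa<t<0$, and continue by $z(t+\kappa)=\Phi(z(t))$. In the state $f$ of Proposition~\ref{prop:compile}, each station holds a coordinate of $z(0)$ or a fixed value $\emptyset$ or $\HH$. Hence $\Gamma(f)$ can be written down in polynomial time. Its vertices span the space, and their number exceeds the dimension by at most a constant.

If the machine accepts, then $z(t)=z^\circ$ for all large $t$, so $L(\Gamma(f))=1$. If it rejects, then $z(t)\ne z^\circ$ exactly when $\kappa$ divides $t$, so $L(\Gamma(f))$ is a multiple of $\kappa\ge6$.
\end{proof}

By the space hierarchy theorem, the problem in Theorem~\ref{thm:expspace} is not in PSPACE. So in unrestricted dimension, the sufficient conditions of \cite{Sang} and \cite{DP} cannot be completed to a characterisation that is checkable in polynomial time, or even in polynomial space. We have not tried to make the constants $c$ and $c'$ small, and Theorem~\ref{thm:main} leaves open the exact exponent of $N$ in $\log\lambda(N,n)$ for fixed $n$.

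\end{document}
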